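\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Finite-Sample Inference on the\\ Directional Dependence of Extreme Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Garcin and Nicolas measure the direction of extremal dependence through the mean rank of one variable when the other falls below its $v$-quantile. They prove that its estimator is asymptotically Gaussian when $v$ is fixed and the copula is smooth. We turn this limit theorem into a Gaussian deviation inequality that holds at a finite sample size $n$ for every copula, with a correction term computed from the ranks. Up to a factor arbitrarily close to one, the resulting confidence interval is asymptotically as short as the Gaussian one. At a fixed threshold, this is true whenever a nondegenerate centred Gaussian limit exists, and we determine exactly when it does. At vanishing thresholds, it is true under mild conditions if $nv^3\to\infty$, and no procedure can guarantee it if $nv^3\to0$. This barrier disappears when the null hypothesis is exchangeability. An exact sign-symmetry identity then gives a rank test with guaranteed level, which detects asymmetries too small for any valid test that the directional coefficient is zero.
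\end{abstract}

\section{Introduction}

An extreme value of one quantity can say a great deal about a second quantity, while an extreme value of the second says little about the first. In the Gulf of Alaska, very high waves come with long wave periods, yet long periods also occur in moderate seas \citep{GN}. In a heavy-tailed structural model, an extreme cause produces an extreme effect, but the effect can also be extreme for other reasons \citep{Gnecco}. The evidence for such an asymmetry comes from a small part of the sample, where regularity assumptions are hard to check.

\citet{GN} quantify the asymmetry by the transformed conditional tail expectation (TCTE), the mean scaled rank of one variable given that the other is below its $v$-quantile. The difference between the two directions is their directional tail dependence (DTD). Their main results, Theorems 3.2 and 3.3, state that the empirical TCTE and DTD are asymptotically Gaussian. The threshold is fixed, and the copula must have continuous partial derivatives in the sense of \citet{Segers}.

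Up to the orientation of the tail, the limit of the TCTE as $v\to0$ is the causal tail coefficient of \citet{Gnecco}. The most complete theory for its estimator is that of \citet{BK}. Under a continuity condition on a partial derivative of the copula at the boundary, they prove joint asymptotic normality at rate $\sqrt{nv}$ for all intermediate thresholds, and they justify a multiplier bootstrap. Their limiting variance is zero when the coefficient is $0$ or $1$, as it is for the Clayton copula. Related asymptotic tests are given by \citet{LS} and \citet{DL}, and, for the exchangeability of a copula, by \citet{GNQ} and \citet{BS}. The guarantees in these works are asymptotic and depend on regularity conditions.

In this paper, we obtain guarantees at a given sample size, with no regularity condition, and we determine what they cost. There are four results.
\begin{enumerate}[noitemsep]
\item The empirical TCTE and DTD satisfy a Gaussian deviation inequality under every copula, with an observable correction term (Theorem~\ref{thm:finite}).
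\item At a fixed threshold, the Gaussian limit for the TCTE holds if and only if the TCTE is differentiable in the threshold at that point (Theorem~\ref{thm:fixed}). Under a local linearity condition and a nondegeneracy condition, the limit holds and our correction is negligible throughout the range $nv^3\to\infty$, even if the variance of \citet{BK} vanishes (Theorem~\ref{thm:eff}).
\item The order $n^{-1/3}$ of the threshold cannot be improved by any estimator or confidence interval (Theorem~\ref{thm:lower}).
\item Exchangeability can nevertheless be tested below this order, with a guaranteed level and at the natural scale of the DTD estimator (Theorems~\ref{thm:level} and~\ref{thm:power}). We know of no earlier rank test of exchangeability that combines a finite-sample level with the local power of a Gaussian test, up to an arbitrarily small loss.
\end{enumerate}

Several ingredients come from earlier work. The aim of combining finite-sample coverage with Gaussian length is that of \citet{RW} for a bounded mean; see also \citet{AM}. Taking the worst case over a confidence set for a nuisance quantity is the device of \citet{BB}. The lower bound adapts the perturbation argument of \citet{BahadurSavage}. Random exchanges of coordinates were used for copulas by \citet{BS}. Linear expansions of rank statistics go back to \citet{Hoeffding} and, for scores with jumps, to \citet{Ruymgaart}. We use such an expansion only as a tool, and the sufficiency half of Theorem~\ref{thm:fixed} is of this classical kind.

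Section~\ref{sec:dtd} recalls the two measures and finds the order of the relevant variance. Section~\ref{sec:inf} treats confidence intervals, limit distributions and the choice of the threshold. Section~\ref{sec:test} treats the test, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Directional Tail Dependence}\label{sec:dtd}

Let $(X,Y)$ have continuous margins $F_X,F_Y$ and copula $C$. Put $U=F_X(X)$ and $V=F_Y(Y)$.

\begin{definition}[Garcin and Nicolas]
For thresholds $v,v^*\in(0,1)$, the two TCTEs are
$$\chi^{Y\to X}(v)=\E[U\mid V\le v],\qquad \chi^{X\to Y}(v^*)=\E[V\mid U\le v^*].$$
The DTD is $\chi^{Y\to X}(v)-\chi^{X\to Y}(v^*)$. It is written $\chi(X,Y)(v)$ when $v^*=v$.
\end{definition}

We abbreviate $\chi^{Y\to X}$ to $\chi$. A star marks the object obtained by exchanging the roles of $X$ and $Y$, so that $\chi^*=\chi^{X\to Y}$. We write $q(x)=x(1-x)$, and $\overline\Phi$ for the standard Gaussian survival function. The function
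$$M(t)=\E[U\ind_{\{V\le t\}}],\qquad t\in\mathbb R,$$
is $1$-Lipschitz, and $M(v)=v\chi(v)=v-\int_0^1C(u,v)\,du$. For a real number $m$, which plays the part of the slope of $M$ at $v$, let
\begin{equation}\label{eq:psi}
\psi_m=(U-m)\ind_{\{V\le v\}}+v-C(U,v).
\end{equation}
For a smooth copula, $\psi_{M'(v)}$ equals
$$-\int_0^1\left[\ind_{\{U\le u,V\le v\}}-\partial_1C(u,v)\ind_{\{U\le u\}}-\partial_2C(u,v)\ind_{\{V\le v\}}\right]du.$$
The asymptotic variance of \citet{GN} is therefore $\sigma_C^2(v)=\Var(\psi_{M'(v)})/v^2$. Under independence, this is $(1-v)/(12v)$.

One always has $v/2\le\chi(v)\le1-v/2$. The bounds are attained by the comonotone and countermonotone copulas, for which the estimator is constant. Away from these cases, the variance has a simple order.

\begin{proposition}\label{prop:var}
Suppose that $\min\{\chi(v),1-\chi(v)\}\ge(1/2+\eta)v$ for some $\eta>0$. Then, for every real $m$,
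$$\Var(\psi_m)\asymp v^2q(\chi(v))+v\,\E[(U-m)^2\mid V\le v],$$
with constants that depend only on $\eta$. The right-hand side is at least $v^3/4$.
\end{proposition}

Appendix~\ref{app:var} contains the proof.

The smallest order, $v^3$, occurs in standard models. For the Clayton copula with parameter $\theta$,
$$\PP(U>u\mid V=t)=1-\{1+t^\theta(u^{-\theta}-1)\}^{-1-1/\theta}\le(1+1/\theta)(t/u)^\theta.$$
Given $V=t$, the ratio $U/t$ thus converges in distribution, as $t\to0$, to an unbounded variable $Z$ with distribution function $(1+x^{-\theta})^{-1-1/\theta}$. The moments of order less than $\theta$ converge as well. For $\theta>1$, we get $M'(t)\sim t\,\E Z$ and $\chi(t)\sim t\,\E Z/2$, where $\E Z\ge\int_0^\infty(1+x^\theta)^{-1}dx>1$. Proposition~\ref{prop:var} then applies, and $\sigma_C^2(v)\asymp v$ as $v\to0$ when $\theta>2$.

\section{Nonparametric Inference on TCTE and DTD}\label{sec:inf}

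\subsection{Estimator and Finite-Sample Gaussian Bound}

Consider $n$ independent copies of $(X,Y)$, with unobserved transforms $(U_i,V_i)$. Let $(\wh U_i,\wh V_i)$ be the ranks divided by $n$. Write $\wh U_{[j]}$ for the value of $\wh U_i$ at the observation with $\wh V_i=j/n$, and set
$$T_j=\wh U_{[1]}+\dots+\wh U_{[j]}.$$
At the threshold $v=k/n$, the empirical-copula estimator of \citet{GN} is $\wh\chi_n(v)=T_k/k$. We use thresholds of this form, except in Theorem~\ref{thm:fixed}.

The observations with $V_i\le v$ are those with the $N$ smallest values of $Y$, where $N$ is an unobserved binomial variable with mean $k$. The sum $T_N$ is well behaved under every copula. Smoothness is needed only to pass from $T_N$ to $T_k$. But $N$ lies with high probability in a short window around $k$, and the whole path $j\mapsto T_j$ is observed. Its distance from a straight line can therefore be measured.

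Fix $\lambda\ge3$ and put $\ell=\lceil\lambda\sqrt k\rceil$. Call $k$ \emph{admissible} if $4\ell\le k\le n-\ell$. Define
\begin{align*}
\wh m&=(T_k-T_{k-\ell})/\ell,\qquad
\wh\Delta=\max_{k-3\ell\le j\le k+\ell}|T_j-T_k-(j-k)\wh m|,\\
\wh\rho&=\wh\Delta+\lambda\sqrt{\ell q(\wh m)}+\lambda^2,\\
\wh\psi_i&=(\wh U_i-\wh m)\ind_{\{\wh V_i\le v\}}+\frac1n\sum_{j=1}^n\ind_{\{\wh V_j\le v,\ \wh U_j\ge\wh U_i\}}.
\end{align*}
To treat both measures together, take $w=0$ for the TCTE and $w=1$ for the DTD. With $v^*=k^*/n$, let
$$\kappa=\chi(v)-w\chi^*(v^*),\qquad \wh\kappa=\frac{T_k}{k}-w\frac{T^*_{k^*}}{k^*},\qquad \wh R=\frac{\wh\rho}{k}+w\frac{\wh\rho^*}{k^*}.$$
Finally, let $\wh\tau^2$ be $n$ times the unbiased sample variance of the numbers $\wh\psi_i/k-w\wh\psi^*_i/k^*$. Both $\wh\tau$ and $\wh R$ depend only on the ranks.

\begin{theorem}\label{thm:finite}
For every copula, every $n$, all admissible $k,k^*$ and every $x\ge0$,
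$$\PP\left(|\wh\kappa-\kappa|>x\wh\tau+(10+7x)\wh R\right)\le2\overline\Phi(x)+\frac{12}{\lambda^2}.$$
\end{theorem}

Appendix~\ref{app:finite} contains the proof.

Given $\alpha\in(0,1)$, choose $\lambda^2>12/\alpha$ and solve $2\overline\Phi(x)=\alpha-12/\lambda^2$. The interval
\begin{equation}\label{eq:ci}
\wh\kappa\pm\{x\wh\tau+(10+7x)\wh R\}
\end{equation}
has coverage at least $1-\alpha$ under every copula. For $w=1$, it also gives a test of level $\alpha$ that the DTD is zero. A large $\lambda$ brings $x$ as close as desired to the usual Gaussian quantile.

\subsection{Limit Distribution and Length of the Interval}

We first determine when a Gaussian limit exists at a fixed threshold $v$. We take $\wh\chi_n(v)=T_k/k$ with $k=\lfloor nv\rfloor$, which differs from the empirical-copula estimator by $O(1/n)$.

\begin{theorem}\label{thm:fixed}
Fix any copula and any $v\in(0,1)$. The sequence $\sqrt n(\wh\chi_n(v)-\chi(v))$ converges in distribution if and only if $\chi$ has a left and a right derivative at $v$. The limit has mean zero if and only if these derivatives are equal, and it is then $\mathcal N(0,\Var(\psi_{M'(v)})/v^2)$.

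If $\chi$ and $\chi^*$ are differentiable at $v$ and $v^*$, then $\sqrt n$ times the error of the DTD estimator converges to a centred Gaussian law with variance $\Var(\psi_{M'(v)}/v-\psi^*_{(M^*)'(v^*)}/v^*)$.
\end{theorem}

Appendix~\ref{app:fixed} contains the proof. Since $M$ is Lipschitz, every copula has a Gaussian limit at almost every threshold. Exceptions do occur. For the copula that spreads mass $v$ uniformly on $[0,v]^2$ and mass $1-v$ uniformly on $[v,1]^2$, the two slopes of $M$ at $v$ are $v/2$ and $(1+v)/2$. The limit is then not centred, although \eqref{eq:ci} keeps its coverage.

Now let both the copula and $v=k/n$ depend on $n$, with $k\to\infty$. For slopes $m_n\in[0,1]$, put $s_n^2=n\Var(\psi_{m_n})$. We use a nondegeneracy condition and a local linearity condition:
\begin{itemize}
\item[(N)] $\liminf_n\min\{\chi(v),1-\chi(v)\}/v>1/2$;
\item[(L)] for every $L>0$, $\ \sup_{|t-v|\le L\sqrt k/n}\ n|M(t)-M(v)-m_n(t-v)|=o(s_n)$.
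\end{itemize}

\begin{theorem}\label{thm:eff}
Assume (N) and (L), and either $nv^3\to\infty$ or $\liminf_n\Var(U\mid V\le v)>0$. Let $w=0$ and $\tau_n=s_n/k$. Then, for every fixed $\lambda\ge3$,
\begin{equation}\label{eq:clt}
\frac{\wh\kappa-\kappa}{\tau_n}\overset{d}{\longrightarrow}\mathcal N(0,1),\qquad
\frac{\wh\tau}{\tau_n}\overset{P}{\longrightarrow}1,\qquad
\frac{\wh R}{\tau_n}\overset{P}{\longrightarrow}0.
\end{equation}
The same holds for $w=1$, with $\tau_n^2=n\Var(\psi_{m_n}/k-\psi^*_{m_n^*}/k^*)$, if the assumptions hold in both directions and $s_n/k+s_n^*/k^*=O(\tau_n)$.
\end{theorem}

Appendix~\ref{app:eff} contains the proof. The half-length of \eqref{eq:ci} is thus $x\tau_n(1+o_P(1))$. The theorem covers three situations of interest.

First, at a fixed threshold, it applies whenever the TCTE estimator has a nondegenerate centred Gaussian limit. Indeed, Theorem~\ref{thm:fixed} then gives (L). If (N) failed, $M$ would touch one of its bounds $t^2/2$ and $t-t^2/2$ at $v$ and have the same slope there, and $\psi_{M'(v)}$ would be constant.

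Second, it applies under Condition (D) of \citet{BK} when their variance is positive. In that case $s_n^2\asymp k$, and the difference quotients of $M$ converge near zero by dominated convergence.

Third, it applies when their variance is zero. For a fixed copula satisfying (N), with $\chi$ differentiable near zero, condition (L) holds with $m_n=M'(v)$ as soon as
$$\chi'(t)-\chi'(v)=o(1+|\chi'(v)|)\qquad(v\to0,\ t/v\to1).$$
This is true, for example, if $\chi'$ has a finite limit or is regularly varying at zero. To check (L), note that $M'(t)=\chi(t)+t\chi'(t)$, so that $M'(t)-M'(v)=o(v+|m_n-\chi(v)|)$. By Proposition~\ref{prop:var}, this is $o(s_n/\sqrt k)$. Clayton copulas with $\theta>1$ are of this type.

\subsection{Threshold Selection}

The restriction $nv^3\to\infty$ comes from the problem itself. The next result applies to all procedures, including those that know the margins.

\begin{theorem}\label{thm:lower}
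Let $v=k/n\le1/8$. In (a) and (b), let $C$ satisfy $\PP(V\le v/2,\ v<U\le1/4)\ge1/n$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let an interval cover $\chi(v)$ with probability at least $1-\alpha$ under every copula. Then, for $\gamma\in(0,1]$, its length under $C$ is at least $\gamma/(4k)$ with probability at least $1-2\alpha-2\gamma$. The same holds for $\chi(X,Y)(v)$.
\item Let a test have level $\alpha$ under every copula with $\chi(X,Y)(v)=0$. If $\chi(X,Y)(v)<0$ under $C$, its power at $C$ is at most $\alpha+8k|\chi(X,Y)(v)|$.
\item If $k\to\infty$ and $nv^3\to0$, no estimator of the TCTE satisfies the first limit in \eqref{eq:clt} along all sequences of copulas for which (N) and (L) hold.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. For a Clayton copula with $\theta>2$, the mass condition holds eventually when $k\to\infty$ and $v\to0$, and the Gaussian interval has length of order $\sqrt{v/n}$. By (a), a valid interval needs length of order $1/(nv)$, which is larger by the factor $(nv^3)^{-1/2}$. This factor diverges for both choices $v=n^{-1/2}$ and $v=\sqrt{\log(n)/n}$ used in the numerical work of \citet{GN}.

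\section{Testing Exchangeability at Small Thresholds}\label{sec:test}

The absence of a direction can also be expressed by the stronger hypothesis $C(u,v)=C(v,u)$ for all $u,v$. We show that the DTD estimator can test it beyond the limit set by Theorem~\ref{thm:lower}. Throughout this section, $k^*=k$.

\subsection{An Exact Identity and the Level of the Test}

Let $I_i=\ind_{\{V_i\le v\}}$, $I_i^*=\ind_{\{U_i\le v\}}$, $N=\sum_iI_i$ and $N^*=\sum_iI_i^*$. Define
$$H^\pm(x)=\sum_j\left(\ind_{\{U_j\le x\}}\pm\ind_{\{V_j\le x\}}\right),\qquad
K^\pm(x)=\sum_j\left(I_j\ind_{\{U_j\ge x\}}\pm I_j^*\ind_{\{V_j\ge x\}}\right).$$
Let $\mathcal G$ be the $\sigma$-field generated by the sorted pairs $(U_i\wedge V_i,U_i\vee V_i)$. Given $\mathcal G$, each of $T_N$ and $T^*_{N^*}$ is quadratic in the orientations of the pairs. In their difference, the quadratic terms cancel exactly.

\begin{proposition}\label{prop:id}
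For a $\mathcal G$-measurable variable $m$, put
$$e_i=\frac{I_iH^+(U_i)-I_i^*H^+(V_i)+K^+(U_i)-K^+(V_i)}{2n}-m(I_i-I_i^*).$$
Then $T_N-T^*_{N^*}-m(N-N^*)=\sum_ie_i$. If $C$ is exchangeable, then, given $\mathcal G$, the $|e_i|$ are fixed and the $e_i$ are independent and symmetric.
\end{proposition}

The weights $e_i$ are unobserved. We replace them by $\wh e_i=\wh\psi_i-\wh\psi_i^*$ and account for the error through
$$\wh r=\wh\Delta+\wh\Delta^*+\ell|\wh m-\wh m^*|+\lambda\wh Q+\wh B,$$
where
$$\wh Q^2=\sum_{k-\ell<j\le k+\ell}\left\{(\wh U_{[j]}-\wh m)^2+(\wh U^*_{[j]}-\wh m^*)^2\right\},\qquad
\wh B^2=\frac{\lambda^2\ell}{n}(T_{k+\ell}+T^*_{k+\ell}).$$
Let $\PP_\varepsilon$ denote probability with respect to independent uniform signs $\varepsilon_i$, the data being fixed. Set
$$\wh p=\PP_\varepsilon\Big(\Big|\sum_i\varepsilon_i\wh e_i\Big|\ge|T_k-T_k^*|-13\wh r\Big),\qquad \beta=12e^{-\lambda^2/3}.$$

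\begin{theorem}\label{thm:level}
For every exchangeable copula, every $n$, every admissible $k$ and every $\alpha\in[0,1]$, we have $\PP(\wh p\le\alpha)\le\alpha+\beta$. Hence $\wh p+\beta$ is a valid $p$-value.
\end{theorem}

Appendix~\ref{app:level} contains the proofs of both statements.

\subsection{Size and Power}

\begin{theorem}\label{thm:power}
Fix $\lambda\ge3$ and let $k\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item Assume the conditions of Theorem~\ref{thm:eff} for the DTD, with both TCTEs bounded away from $1$. If $\chi(X,Y)(v)=O(\tau_n)$ and $m_n-m_n^*=o(\sqrt k\,\tau_n)$, then
$$\wh p=2\overline\Phi(|\wh\kappa|/\tau_n)+o_P(1).$$
\item Let $v\to0$, and let $C$ be fixed and exchangeable. Suppose that the law of $U/t$ given $V=t$ converges as $t\to0$, together with its mean, to that of an unbounded integrable variable $Z$. Then, for $\alpha\in(0,1)$, every limit point of $\PP(\wh p\le\alpha)$ lies in $[\alpha-\beta,\alpha+\beta]$.
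\item Let $v\to0$, and suppose that $\E[U^2\mid V=t]+\E[V^2\mid U=t]=O(v^2)$ uniformly in $t\le2v$, where the copula may depend on $n$. If $\sqrt{n/v}\,|\chi(X,Y)(v)|\to\infty$, then $\wh p\to0$ in probability.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:power} contains the proof. By (a), $\wh p$ agrees with the Gaussian $p$-value under these null and local alternative sequences, so the only asymptotic cost is the arbitrarily small $\beta$. Parts (b) and (c) hold at every intermediate threshold. Part (b) includes all Clayton copulas with $\theta>1$ and does not require the estimator to have a limit law.

The two null hypotheses are strictly separated when $k\to\infty$ and $nv^3\to0$. Let $C_1$ be the copula under which $U=V+v$ for $V\le2v$, $U=V-2v$ for $2v<V\le3v$, and $U=V$ otherwise. Its DTD is $-v$. Mix it, with weight $\delta_n$, into the Clayton copula with $\theta=3$. Since $v\sqrt k\to0$, we can choose $\delta_n\to0$ with $\delta_n\sqrt k\to\infty$ and $\delta_nkv\to0$. The mixture has DTD $-\delta_nv$. By Theorem~\ref{thm:power}(c), our test at any level $\alpha>\beta$ has power tending to one. By Theorem~\ref{thm:lower}(b), every level-$\alpha$ test that the DTD is zero has power at most $\alpha+o(1)$.

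\section{Conclusion}\label{sec:concl}

Gaussian inference on directional tail dependence can be made valid for all copulas in finite samples, because the error that smoothness assumptions control can be read from the ranks. Under (N) and (L), the asymptotic cost is arbitrarily small for thresholds of larger order than $n^{-1/3}$. For smaller orders, no procedure can avoid a diverging cost in general, but exchangeability can still be tested at the natural scale.

Our constants were chosen to keep the proofs short. They are large, especially in Theorem~\ref{thm:finite}, and we make no claim that the procedures are competitive in moderate samples. We have not settled the boundary case $nv^3\asymp1$, and the necessity in Theorem~\ref{thm:fixed} is proved for each TCTE but not for their difference. All the results concern the measures at the chosen threshold, so inference on their limits as $v\to0$ also requires control of the bias.

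\appendix

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

\begin{proof}
Let $F$ and $G$ be the distribution functions of $U$ given $V\le v$ and given $V>v$. They are continuous, with $vF(u)=C(u,v)$ and $vF(u)+(1-v)G(u)=u$. Let $A\sim F$, $B\sim G$ and $p=\E G(A)$. Then $\chi(v)=\E A=v/2+(1-v)p$, so
$$\delta:=\min\{\chi(v),1-\chi(v)\}-v/2=(1-v)\min(p,1-p).$$
Conditioning on $\ind_{\{V\le v\}}$ in \eqref{eq:psi} gives
$$\Var(\psi_m)\ge v(1-v)^2\Var G(A)+(1-v)v^2\Var F(B).$$
Replacing $U$ by $1-U$ preserves the right-hand side and turns $p$ into $1-p$. We may thus assume $0<p\le1/2$.

If $\Var G(A)\ge p^2/16$, the right-hand side is at least $v\delta^2/16$. Otherwise, Chebyshev's inequality gives $\PP(|G(A)-p|\ge p/2)\le1/4$. Then $G(y)\le p/2$ implies $F(y)\le1/4$, and $G(y)\ge3p/2$ implies $F(y)\ge3/4$. Since $G(B)$ is uniform, $F(B)\le1/4$ with probability at least $p/2$, and $F(B)\ge3/4$ with probability at least $1/4$. Hence $\Var F(B)\ge p/32$. In both cases,
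$$\Var(\psi_m)\ge v\delta\min(\delta,v)/32.$$

As $\delta\ge\eta v$, this gives $\Var(\psi_m)\gtrsim v^2q(\chi(v))$. The variable $C(U,v)/v$ lies in $[0,1]$ and has mean $1-\chi(v)$, so $\Var C(U,v)\le v^2q(\chi(v))$. By the triangle inequality in $L^2$,
$$\Var(\psi_m)\asymp v^2q(\chi(v))+\Var\big((U-m)\ind_{\{V\le v\}}\big).$$
By the Cauchy--Schwarz inequality, the last variance is between $1-v$ and $1$ times $v\,\E[(U-m)^2\mid V\le v]$. Finally, $v\le1/(1+2\eta)$ and $q(\chi(v))\ge v/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

From now on, $I_i=\ind_{\{V_i\le v\}}$, $\wh I_i=\ind_{\{\wh V_i\le v\}}$ and $N=\sum_iI_i$. We write $\psi_{m,i}$ for \eqref{eq:psi} evaluated at $(U_i,V_i)$, and $\|\cdot\|$ for the Euclidean norm. The function $q$ is $1$-Lipschitz on $[0,1]$. Since $u^2\le u$,
\begin{equation}\label{eq:sq}
(u-m)^2\le q(m)+(1-2m)(u-m),\qquad u,m\in[0,1].
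\end{equation}
Admissibility implies $k\ge16\lambda^2$ and $4\lambda^2\le\ell\le2\lambda\sqrt n$.

\begin{proof}
\emph{Step 1: the sum $T_N$.} Put $h_{ij}=I_i(\ind_{\{U_j\le U_i\}}-U_i)-\{v-C(U_j,v)-M(v)\}$. Since $\E\psi_0=2M(v)$,
\begin{equation}\label{eq:hoef}
T_N=\sum_iI_i\wh U_i=nM(v)+\sum_i(\psi_{0,i}-\E\psi_0)+D,\qquad D=\frac1n\sum_{i,j}h_{ij}.
\end{equation}
For $i\ne j$, the variable $h_{ij}$ is centred given either observation, and $\E h_{ij}^2\le\E[I_iq(U_i)]\le1/4$. The off-diagonal part of $D$ thus has second moment at most $1/2$. The diagonal part is at most $2$ in absolute value. This step is valid for any $v\in(0,1)$.

\emph{Step 2: four events.} Let $\mathcal S=\{i:v-\ell/n<V_i\le v\}$ and $N_0=|\mathcal S|$. Take the deterministic slope $m=\E[U\mid v-\ell/n<V\le v]$. Consider the events
\begin{itemize}[noitemsep]
\item[(E1)] $|N-k|\le\ell$ and $|N_0-\ell|\le\ell/2$;
\item[(E2)] $|\sum_{i\in\mathcal S}(U_i-m)|\le\lambda\sqrt{\ell q(m)}$;
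\item[(E3)] for all $i$, both $|\wh U_i-U_i|$ and $|n^{-1}\sum_jI_j\ind_{\{U_j\ge U_i\}}-v+C(U_i,v)|$ are at most $\lambda/\sqrt n$;
\item[(E4)] $|D|\le\lambda^2$.
\end{itemize}
By Chernoff's bound, a binomial variable with mean $a$ deviates from $a$ by more than $d\le a$ with probability at most $2e^{-d^2/(3a)}$. So (E1) fails with probability at most $4e^{-\lambda^2/3}\le2\lambda^{-2}$. By Chebyshev's inequality, (E2) and (E4) each fail with probability at most $\lambda^{-2}$. An empirical distribution function deviates uniformly by more than $\lambda/\sqrt n$ with probability at most $2e^{-2\lambda^2}$ \citep{Massart}. Applying this to the $U_j$ and to the $I_jU_j$, we see that (E3) fails with probability at most $\lambda^{-2}$. All four events therefore hold with probability at least $1-5\lambda^{-2}$. We work on their intersection in Steps 3 and 4.

\emph{Step 3: the slope.} The $Y$-ranks in $\mathcal S$ are $N-N_0+1,\dots,N$. By (E1),
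\begin{equation}\label{eq:strip}
\Big|\sum_{i\in\mathcal S}(\wh U_i-\wh m)\Big|=|T_N-T_{N-N_0}-N_0\wh m|\le2\wh\Delta.
\end{equation}
Put $y=\ell|\wh m-m|$. From \eqref{eq:strip}, (E2), (E3) and $\ell/N_0\le2$,
$$y\le4\wh\Delta+2\lambda^2+2\lambda\sqrt{\ell q(m)}\le4\wh\Delta+2\lambda^2+2\lambda\sqrt{\ell q(\wh m)}+2\lambda\sqrt y.$$
Since $2\lambda\sqrt y\le y/2+2\lambda^2$, we obtain $y\le8\wh\rho$.

\emph{Step 4: observable error bounds.} By \eqref{eq:hoef},
\begin{equation}\label{eq:lin}
\Big|T_k-k\chi(v)-\sum_i(\psi_{m,i}-\E\psi_m)\Big|=|T_k-T_N+m(N-k)+D|\le\wh\Delta+y+\lambda^2\le9\wh\rho.
\end{equation}
Next, write
\begin{align*}
\wh\psi_i-\psi_{m,i}={}&(\wh I_i-I_i)(\wh U_i-\wh m)+I_i(m-\wh m)+I_i(\wh U_i-U_i)\\
&+\frac1n\sum_j(\wh I_j-I_j)\ind_{\{U_j\ge U_i\}}+\Big\{\frac1n\sum_jI_j\ind_{\{U_j\ge U_i\}}-v+C(U_i,v)\Big\}.
\end{align*}
By \eqref{eq:sq}, the first vector has norm at most $(\ell q(\wh m)+\wh\Delta)^{1/2}\le\wh\rho/\lambda$. As $N\le5k/4$, the second has norm $\sqrt N\,y/\ell\le9\wh\rho/\lambda$. The last three have norms at most $\lambda$, $2\lambda$ and $\lambda$. Hence
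\begin{equation}\label{eq:vec}
\|\wh\psi-\psi_m\|\le14\wh\rho/\lambda\le5\wh\rho.
\end{equation}

\emph{Step 5: the Gaussian bound.} The variable $\psi_m$ lies in $[v-m,1-m]$ when $V\le v$, and in $[0,v]$ otherwise. For $m\in[0,1]$, it thus lies in an interval of length at most $1$. The i.i.d.\ variables $\xi_i=\psi_{m,i}/k-w\psi^*_{m^*,i}/k^*$ then lie in an interval of length $\omega=1/k+w/k^*$, and $\lambda^2\omega\le\wh R$. Put $\Sigma=\sum_i(\xi_i-\E\xi_1)$ and $\tau^2=\Var\Sigma$.

By \citet{Goldstein}, the $L^1$ Wasserstein distance between $\Sigma$ and $\mathcal N(0,\tau^2)$ is at most $\E|\xi_1-\E\xi_1|^3/\Var\xi_1\le\omega$. An optimal coupling and Markov's inequality give
$$\PP(|\Sigma|>x\tau+\lambda^2\omega)\le2\overline\Phi(x)+\lambda^{-2},$$
which also holds if $\tau=0$.

For i.i.d.\ variables in $[0,1]$, the standard deviation exceeds the square root of the unbiased sample variance by more than $\sqrt{2\log(1/\delta)/(n-1)}$ with probability at most $\delta$ \citep[Theorem 10]{MP}. Take $\delta=e^{-\lambda^2}\le\lambda^{-2}$. Outside this event, and when \eqref{eq:vec} holds in both directions,
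$$\tau\le\wh\tau+5\sqrt{n/(n-1)}\,\wh R+2\lambda\omega\le\wh\tau+7\wh R.$$
By \eqref{eq:lin}, $|\wh\kappa-\kappa|\le|\Sigma|+9\wh R$. Apart from $2\overline\Phi(x)$, the exceptional probabilities add up to at most $(5+5+1+1)\lambda^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We use a standard maximal inequality. For a bounded function $\phi$, let $S_\phi(t)=\sum_i\phi(U_i)(\ind_{\{V_i\le t\}}-I_i)$, and let $\mathcal T_L=[v-L\sqrt k/n,\,v+L\sqrt k/n]$. Symmetrization, followed by Doob's inequality for the signed terms ordered by $V_i$ on each side of $v$, gives
\begin{equation}\label{eq:max}
\E\sup_{t\in\mathcal T_L}|S_\phi(t)-\E S_\phi(t)|^2\le16n\,\E[\phi(U)^2\ind_{\{V\in\mathcal T_L\}}].
\end{equation}
By Chebyshev's inequality, the order statistics $V_{(j)}$ with $|j-k|=O(\sqrt k)$ all lie in $\mathcal T_L$ with probability arbitrarily close to one when $L$ is large.

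\begin{proof}
We have $|N-k|=O_P(\sqrt n)$ and $\max_i|\wh U_i-U_i|=O_P(n^{-1/2})$. By \eqref{eq:max} with $\phi(u)=u$,
$$T_k-T_N=S_\phi(V_{(k)})+O_P(1)=n\{M(V_{(k)})-M(v)\}+O_P(n^{1/4}).$$
The quantile representation of \citet{Bahadur} gives
$$Z_n:=\sqrt n(V_{(k)}-v)=-n^{-1/2}\sum_i(I_i-v)+o_P(1).$$
Choose $m_0\in\mathbb R$ so that $\psi_{m_0}$ is uncorrelated with $\ind_{\{V\le v\}}$. Put $G_n=n^{-1/2}\sum_i(\psi_{m_0,i}-\E\psi_{m_0})$ and $f_r(x)=\{M(v+rx)-M(v)\}/r-m_0x$. By \eqref{eq:hoef},
\begin{equation}\label{eq:blow}
v\sqrt n(\wh\chi_n(v)-\chi(v))=G_n+f_{1/\sqrt n}(Z_n)+o_P(1).
\end{equation}
The pair $(G_n,Z_n)$ converges to a pair $(G,Z_0)$ of independent centred Gaussian variables, with $\Var Z_0=v(1-v)>0$.

Suppose that $M$ has both one-sided derivatives at $v$. Then $f_r$ converges locally uniformly, as $r\to0$, to a function $f$ that is linear on each half-line. The limit of \eqref{eq:blow} is $G+f(Z_0)$. Its mean is the difference of the two derivatives times $\E\max(Z_0,0)$. If the derivatives are equal, \eqref{eq:blow} becomes $n^{-1/2}\sum_i(\psi_{M'(v),i}-\E\psi_{M'(v)})+o_P(1)$. This proves the Gaussian limit for the TCTE and, applied in both directions, for the DTD.

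Conversely, suppose that \eqref{eq:blow} converges in distribution. The $f_r$ vanish at zero and have a common Lipschitz constant. So $r\mapsto f_r$ is a continuous curve with compact closure for locally uniform convergence. Its set $\mathcal F$ of limit points as $r\to0$ is therefore nonempty and connected. The relation $f_{cr}(x)=f_r(cx)/c$ has two consequences. The set $\mathcal F$ is stable under $f\mapsto f(c\,\cdot)/c$ for $c>0$, and each $f\in\mathcal F$ is a limit along a subsequence of $r=n^{-1/2}$.

Hence $G+f(cZ_0)/c$ has the same law for all $f\in\mathcal F$ and $c>0$. In particular, $\E f(cZ_0)/c$ and $\E f(cZ_0)^2/c^2$ are constants. An even continuous function $g$ of polynomial growth with $\E g(cZ_0)=0$ for all $c>0$ is zero, by uniqueness of the Laplace transform in the variable $x^2$. There are thus constants $a_1,a_2$ such that, for all $f\in\mathcal F$ and $x>0$,
$$f(x)+f(-x)=a_1x,\qquad f(x)^2+f(-x)^2=a_2x^2.$$
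So $f(x)/x$ is a root of a fixed quadratic equation, and by continuity it is constant on $(0,\infty)$. It follows that $\mathcal F$ has at most two elements. Being connected, it has exactly one. Thus $f_r(1)$ and $f_r(-1)$ converge, and $M$ has both one-sided derivatives at $v$. So does $\chi(t)=M(t)/t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

\begin{proof}
By (N), $v$ is bounded away from one, so $k$ is eventually admissible. We first show that
\begin{equation}\label{eq:growth}
1+\sqrt k\,q(m_n)=o(s_n^2).
\end{equation}
If $\Var(U\mid V\le v)$ is bounded below, Proposition~\ref{prop:var} gives $s_n^2\gtrsim k$, which suffices. If $nv^3\to\infty$, it gives $s_n^2\gtrsim kvq(\chi(v))+k(m_n-\chi(v))^2\ge nv^3/4$. Therefore $s_n\to\infty$ and
$$\sqrt k\,q(m_n)\le\sqrt k\,q(\chi(v))+\sqrt k\,|m_n-\chi(v)|\lesssim s_n^2/\sqrt{nv^3}+s_n=o(s_n^2).$$

Take $\phi(u)=u-m_n$. By (L), $\E S_\phi(t)=o(s_n)$ uniformly on $\mathcal T_L$. By \eqref{eq:sq}, (L) and \eqref{eq:growth},
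$$n\E[\phi(U)^2\ind_{\{V\in\mathcal T_L\}}]\le2L\sqrt k\,q(m_n)+o(s_n)=o(s_n^2).$$
So \eqref{eq:max} gives $\sup_{\mathcal T_L}|S_\phi|=o_P(s_n)$. Replacing $U_i$ by $\wh U_i$ in at most $4\ell$ terms costs $O_P(\ell/\sqrt n)=O_P(1)$. Consequently,
$$\max_{k-3\ell\le j\le k+\ell}|T_j-T_k-(j-k)m_n|=o_P(s_n).$$
For every fixed $\lambda$, we deduce in turn
\begin{equation}\label{eq:small}
\ell(\wh m-m_n)=o_P(s_n),\quad\wh\Delta=o_P(s_n),\quad\ell q(\wh m)=o_P(s_n^2),\quad\wh\rho=o_P(s_n).
\end{equation}
This proves $\wh R=o_P(\tau_n)$.

By (L), the slope $m$ of Appendix~\ref{app:finite} satisfies $\ell|m-m_n|=o(s_n)$. Replacing $m$ by $m_n$ in \eqref{eq:lin} and \eqref{eq:vec} thus costs $o_P(s_n)$. By \eqref{eq:small}, changing $\lambda$ to another fixed value also changes $\wh\psi$ by $o_P(s_n)$ in norm. We may therefore use \eqref{eq:lin} and \eqref{eq:vec} with $\lambda$ arbitrarily large, which yields
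\begin{equation}\label{eq:rep}
T_k-k\chi(v)=\sum_i(\psi_{m_n,i}-\E\psi_{m_n})+o_P(s_n),\qquad\|\wh\psi-\psi_{m_n}\|=o_P(s_n).
\end{equation}
The variables $\xi_i=\psi_{m_n,i}/k-w\psi^*_{m_n^*,i}/k^*$ lie in an interval of length $\omega=1/k+w/k^*=o(\tau_n)$. Lindeberg's theorem gives the Gaussian limit. The sum $\sum_i(\xi_i-\E\xi_1)^2$ has mean $\tau_n^2$ and variance at most $\omega^2\tau_n^2=o(\tau_n^4)$. Centring at the sample mean changes it by $O_P(\tau_n^2/n)$. With \eqref{eq:rep}, this gives $\wh\tau/\tau_n\to1$ in probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The disjoint sets $A=\{V\le v/2,\ v<U\le1/4\}$ and $B=\{V>2v,\ U>1/2\}$ have probability at least $1/n$. Draw $(U_A,V_A)$ and $(U_B,V_B)$ independently from $C$ conditioned on $A$ and on $B$. Writing $\mathcal L$ for the law, define
$$C_\gamma=C+\frac\gamma n\left\{\mathcal L(U_B,V_A)+\mathcal L(U_A,V_B)-\mathcal L(U_A,V_A)-\mathcal L(U_B,V_B)\right\}.$$
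For $\gamma\in(0,1]$, this is a probability measure with uniform margins. The laws of samples of size $n$ from $C$ and $C_\gamma$ are within $2\gamma$ in total variation. On $[v/2,2v]$, the function $M$ increases by the constant $\gamma c/n$, where $c=\E(U_B-U_A)\in[1/4,1]$. Nothing changes on $\{U\le v\}$. Hence both $\chi(v)$ and $\chi(X,Y)(v)$ increase by $\gamma c/k$.

(a) Under $C$, the interval contains the true value with probability at least $1-\alpha$. It contains the value for $C_\gamma$ with probability at least $1-\alpha-2\gamma$. These values differ by at least $\gamma/(4k)$.

(b) We may assume $4k|\chi(X,Y)(v)|\le1$. For $\gamma=k|\chi(X,Y)(v)|/c$, the copula $C_\gamma$ satisfies the null hypothesis. The power at $C$ is thus at most $\alpha+2\gamma$.

(c) Let $C$ be the Clayton copula with $\theta=3$. It satisfies (N) and (L), with $m_n=M'(v)\to0$ and $s_n^2\asymp nv^3\to0$. It also has $\PP(A)\gtrsim v$. Take $\gamma=s_n$. The copulas $C_\gamma$ satisfy (N). They put mass at least $\gamma/n$ on $\{V\le v,U>1/2\}$, so by Proposition~\ref{prop:var} their scale $\tilde s_n$, computed with the same slope, satisfies $\tilde s_n^2\gtrsim s_n$. Thus $s_n=o(\tilde s_n)$, and (L) holds for $C_\gamma$ too. An estimator with the stated limit under $C$ is within $O_P(s_n/k)$ of a constant. Since $\gamma\to0$, this remains true under $C_\gamma$. It excludes a standard Gaussian limit at the scale $\tilde s_n/k$.
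\end{proof}

\section{Proofs of Proposition~\ref{prop:id} and Theorem~\ref{thm:level}}\label{app:level}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
By definition,
\begin{equation}\label{eq:ranks}
2n\wh U_i=H^+(U_i)+H^-(U_i),\qquad2n\wh V_i=H^+(V_i)-H^-(V_i).
\end{equation}
Therefore
$$2n(T_N-T^*_{N^*})=\sum_i\{I_iH^+(U_i)-I_i^*H^+(V_i)\}+\sum_i\{I_iH^-(U_i)+I_i^*H^-(V_i)\}.$$
Exchanging the order of summation turns the last sum into $\sum_j\{K^+(U_j)-K^+(V_j)\}$. This proves the identity.

Under exchangeability, the sample can be generated from the sorted pairs by reversing pair $i$ when $\zeta_i=-1$, where the $\zeta_i$ are independent uniform signs, independent of $\mathcal G$. Reversing a pair leaves $H^+$, $K^+$ and $m$ unchanged. Reversing pair $i$ thus changes the sign of $e_i$ and leaves the other $e_j$ unchanged. So $\zeta_ie_i$ is $\mathcal G$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
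We use the following case of \citet[Theorem 3.5]{Pinelis}. For Euclidean vectors $z_j$ and independent uniform signs $\zeta_j$,
\begin{equation}\label{eq:pin}
\PP\Big(\Big\|\sum_j\zeta_jz_j\Big\|^2>\lambda^2\sum_j\|z_j\|^2\Big)\le2e^{-\lambda^2/2}.
\end{equation}

\emph{Step 1: the unobserved rank errors.} Let $\mathcal A$ be the multiset of all the $U_i$ and $V_i$. Let $\mathcal P$ consist of the $U_i$ with $I_i=1$ and the $V_i$ with $I_i^*=1$. Both multisets are $\mathcal G$-measurable. Put
$$\Theta=\sum_{x\in\mathcal P}H^+(x)=\sum_{x\in\mathcal A}K^+(x),\qquad\Omega^2=\sum_{x\in\mathcal P}H^-(x)^2+\sum_{x\in\mathcal A}K^-(x)^2.$$
The two expressions for $\Theta$ both count the pairs $(x,y)\in\mathcal A\times\mathcal P$ with $x\le y$. The $j$th summands of $H^-(x)$ and $K^-(x)$ change sign when pair $j$ is reversed. Their squares add up to at most $H^+(x)$ and $K^+(x)$. Given $\mathcal G$, we thus have $\Omega=\|\sum_j\zeta_jz_j\|$ with $\sum_j\|z_j\|^2\le2\Theta$.

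Let $\mathcal E$ be the event that $\Omega^2\le2\lambda^2\Theta$ and that (E1) holds in both directions. By \eqref{eq:pin}, $\PP(\mathcal E^c)\le10e^{-\lambda^2/3}$. We work on $\mathcal E$ until Step 4.

Put $W=n(T_N+T^*_{N^*})$. As ranks are distinct and $N,N^*\ge3k/4\ge12\lambda^2$, we have $W\ge(N^2+N^{*2})/2\ge6\lambda^2(N+N^*)$. By \eqref{eq:ranks} and the Cauchy--Schwarz inequality,
$$\Theta\le2W+\sqrt{N+N^*}\,\Omega\le2W+\Theta/2+\lambda^2(N+N^*).$$
Hence $\Theta\le13W/3$ and $\Omega^2\le9\lambda^2W$. Since $N,N^*\le k+\ell$,
\begin{equation}\label{eq:omega}
\Omega/n\le3\wh B/\sqrt\ell.
\end{equation}

\emph{Step 2: a symmetric slope.} Let $m$ be the average of $H^+/(2n)$ over the multiset formed by the $U_i$, $i\in\mathcal S$, and the $V_i$, $i\in\mathcal S^*$. Put $m=0$ if it is empty. This multiset is $\mathcal G$-measurable and contained in $\mathcal P$. On $\mathcal E$ it has $N_0+N_0^*\ge\ell$ elements. By \eqref{eq:ranks}, \eqref{eq:strip} and the Cauchy--Schwarz inequality,
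$$\Big|m-\frac{N_0\wh m+N_0^*\wh m^*}{N_0+N_0^*}\Big|\le\frac{2(\wh\Delta+\wh\Delta^*)}{\ell}+\frac{\Omega}{2n\sqrt\ell}.$$
By \eqref{eq:omega}, both $\ell|m-\wh m|$ and $\ell|m-\wh m^*|$ are at most $2\wh r$. Proposition~\ref{prop:id}, with this $m$, gives
\begin{equation}\label{eq:stat}
\Big|T_k-T_k^*-\sum_ie_i\Big|\le\wh\Delta+\wh\Delta^*+4\wh r\le5\wh r.
\end{equation}

\emph{Step 3: the weights.} The difference $\wh e_i-e_i$ is the sum of the four terms
\begin{gather*}
(\wh I_i-I_i)(\wh U_i-\wh m)-(\wh I_i^*-I_i^*)(\wh V_i-\wh m^*),\qquad I_i(m-\wh m)-I_i^*(m-\wh m^*),\\
\frac1n\sum_j\left\{(\wh I_j-I_j)\ind_{\{U_j\ge U_i\}}-(\wh I_j^*-I_j^*)\ind_{\{V_j\ge V_i\}}\right\},\\
\frac{I_iH^-(U_i)+I_i^*H^-(V_i)+K^-(U_i)+K^-(V_i)}{2n}.
\end{gather*}
The first vector has norm at most $\sqrt2\,\wh Q$. The second has norm at most $2\sqrt{5k/4}\cdot2\wh r/\ell\le4.5\wh r/\lambda$. For the third, the vector $(\ind_{\{U_j\ge U_i\}})_i$ has norm $(n\wh U_j)^{1/2}$. At most $\ell$ indices $j$ contribute in each direction, so the norm is at most
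$$\sqrt{\ell T_{k+\ell}/n}+\sqrt{\ell T^*_{k+\ell}/n}\le\sqrt2\,\wh B/\lambda.$$
The fourth has norm at most $\Omega/n\le1.5\wh B/\lambda$, because $\ell\ge4\lambda^2$. Altogether, $\|\wh e-e\|\le8\wh r/\lambda$. By \eqref{eq:pin},
\begin{equation}\label{eq:mult}
\PP_\varepsilon\Big(\Big|\sum_i\varepsilon_i(\wh e_i-e_i)\Big|>8\wh r\Big)\le2e^{-\lambda^2/2}.
\end{equation}

\emph{Step 4: the level.} Let $p_0=\PP_\varepsilon(|\sum_i\varepsilon_ie_i|\ge|\sum_ie_i|)$. By Proposition~\ref{prop:id}, $\PP(p_0\le a\mid\mathcal G)\le a$ for all $a\ge0$. On $\mathcal E$, inequalities \eqref{eq:stat} and \eqref{eq:mult} give $p_0\le\wh p+2e^{-\lambda^2/2}$. Thus
$$\PP(\wh p\le\alpha)\le\alpha+2e^{-\lambda^2/2}+\PP(\mathcal E^c)\le\alpha+\beta.$$
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
(a) Put $d_n=k\tau_n$, so that $s_n+s_n^*=O(d_n)$ and $d_n\to\infty$. By \eqref{eq:small} and the assumption on the slopes, the first three terms of $\wh r$ are $o_P(d_n)$. By \eqref{eq:sq},
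$$\wh Q^2\le2\ell\{q(\wh m)+q(\wh m^*)\}+2(\wh\Delta+\wh\Delta^*)=o_P(d_n^2).$$
Since $\chi(v)$ is bounded away from one, Proposition~\ref{prop:var} gives $kv\chi(v)=O(s_n^2)$. Also $T_{k+\ell}\le k\chi(v)+O_P(s_n)+\ell$. The same holds in the other direction, so $\wh B^2=O_P(d_n^2/\sqrt k+d_n)$. Thus $\wh r=o_P(d_n)$.

The mean of $\psi_{m_n}-\psi^*_{m_n^*}$ is $v\{2\chi(X,Y)(v)-m_n+m_n^*\}=o(d_n/\sqrt n)$. The end of Appendix~\ref{app:eff} then shows that $\|\wh e\|/d_n\to1$ in probability. The $\wh e_i$ are bounded. By the Berry--Esseen inequality, the conditional distribution function of $\sum_i\varepsilon_i\wh e_i/d_n$ converges uniformly, in probability, to the standard Gaussian one. This proves (a).

\emph{Bounds common to (b) and (c).} In both cases $\E[U\mid V=t]=O(v)$ for $t\le2v$. Given observation $i$, the variable $n\wh U_i-1$ is binomial with parameters $n-1$ and $U_i$. Hence
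\begin{equation}\label{eq:rankerr}
\E[(\wh U_i-U_i)^2\mid V_i=t]\le\E[U\mid V=t]/n+n^{-2}=O(v^2/k),\qquad t\le2v.
\end{equation}
As $V_{(k+\ell)}\le2v$ with probability tending to one, it follows that
\begin{equation}\label{eq:common}
\sum_{i:V_i\in\mathcal T_L}|\wh U_i-U_i|=O_P(v),\qquad T_{k+\ell}=O_P(kv),\qquad\wh B=O_P(vk^{1/4}),
\end{equation}
and likewise in the other direction.

(b) Put $\mu=\E Z$. For $a>0$, split $U_i$ into $\min(U_i,av)$ and $(U_i-av)_+$. The sum of the second parts over $V_i\in\mathcal T_L$ has mean $\{2L\,\E(Z-a)_++o(1)\}v\sqrt k$. For $\phi(u)=\min(u,av)-\mu v$, we have $|\E S_\phi(t)|\le\{L\,\E(Z-a)_++o(1)\}v\sqrt k$ on $\mathcal T_L$. By \eqref{eq:max}, the fluctuation of $S_\phi$ there is $O_P(vk^{1/4})$. So is the square root of the sum of the $\phi(U_i)^2$ over $V_i\in\mathcal T_L$. Letting $a\to\infty$ and using \eqref{eq:common}, we get
$$\wh m/v\to\mu,\qquad\wh m^*/v\to\mu,\qquad\wh r/(v\sqrt k)\to0\quad\text{in probability}.$$

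Since $Z$ is unbounded, $\PP(V\le v/2,\ U\ge(\mu+3)v)\gtrsim v$. So there is $c>0$ such that, with probability tending to one, at least $ck$ observations fall in this set. With probability tending to one, they all have $\wh V_i\le v$ and $\wh U_i\ge\wh m+2v$, and hence $\wh e_i\ge\wh U_i-\wh m-v\ge v$. Therefore
$$\Lambda:=\sum_i\min(1,\wh e_i^2/\wh r^2)\to\infty\quad\text{in probability}.$$
By the concentration inequality of \citet{Esseen}, the sum $\sum_i\varepsilon_i\wh e_i$ falls in any given interval of length $\wh r$ with probability at most an absolute constant times $\Lambda^{-1/2}$. Hence $\wh p-\check p=o_P(1)$, where
$$\check p=\PP_\varepsilon\Big(\Big|\sum_i\varepsilon_i\wh e_i\Big|>|T_k-T_k^*|+13\wh r\Big).$$
Let $p_1=\PP_\varepsilon(|\sum_i\varepsilon_ie_i|>|\sum_ie_i|)$. By Proposition~\ref{prop:id}, $\PP(p_1\le a)\ge a$ for $a\le1$. On $\mathcal E$, inequalities \eqref{eq:stat} and \eqref{eq:mult} give $\check p\le p_1+2e^{-\lambda^2/2}$. Thus $\PP(\check p\le a)\ge a-\beta$ for all $a\le1$, and $\liminf_n\PP(\wh p\le\alpha)\ge\alpha-\beta$. Theorem~\ref{thm:level} gives the upper bound.

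(c) By \eqref{eq:common}, the sum of the $\wh U_i$ over $V_i\in\mathcal T_L$ is $O_P(v\sqrt k)$, and likewise in the other direction. So $T_k-T_N$, $\ell\wh m$ and $\wh r$ are all $O_P(v\sqrt k)$. Next,
$$T_N-k\chi(v)=\sum_i\{I_iU_i-M(v)\}+\sum_iI_i(\wh U_i-U_i).$$
The first sum has variance $O(kv^2)$. By \eqref{eq:rankerr}, the second has mean absolute value $O(v\sqrt k)$. Therefore
$$T_k-T_k^*=k\chi(X,Y)(v)+O_P(v\sqrt k).$$
The moment assumption and \eqref{eq:rankerr} also give $\sum_i\wh I_i(\wh U_i-\wh m)^2=O_P(kv^2)$. The second terms in the definition of $\wh\psi_i$ lie in $[0,v]$ and add up to $T_k$. Their squares thus add up to at most $vT_k=O_P(kv^2)$. Hence $\|\wh e\|=O_P(v\sqrt k)$.

By assumption, $k|\chi(X,Y)(v)|/(v\sqrt k)\to\infty$. With probability tending to one, Chebyshev's inequality gives $\wh p\le\|\wh e\|^2/(|T_k-T_k^*|-13\wh r)^2$, and this ratio tends to zero in probability.
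\end{proof}

\end{document}
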